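\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Gl}{GL}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\newcommand{\CC}{\mathbb C}

\title{Roth's similarity theorem forces a polynomial identity on finitely generated Noetherian complex algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roth's similarity theorem for the Sylvester equation \(AX-XB=C\) is known to hold over every finitely generated algebra that is a finite module over its center.
We prove converses for finitely generated right Noetherian complex algebras \(R\).
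If Roth's theorem holds over \(R\), then \(R\) satisfies a polynomial identity.
When \(R\) is a prime maximal order, the theorem holds if and only if \(R\) is finite over its center.
Without this extra hypothesis, finiteness over the center is equivalent to Roth's theorem over \(R[t_1,t_2,t_3]\), and also to Miyata's splitting theorem for that ring.
We also give \(3\times3\) counterexamples to Roth's theorem over a noncommutative principal ideal domain and over a unit-regular ring.
\end{abstract}

\section{Introduction}

Let \(R\) be an associative ring with identity, and let \(\Gl(r,R)\) be the group of invertible matrices in \(R^{r\times r}\).
To matrices \(A\in R^{m\times m}\), \(B\in R^{n\times n}\) and \(C\in R^{m\times n}\) we attach the Sylvester equation
\begin{equation}\label{eq:Sylvester}
AX-XB=C
\end{equation}
and the block matrices
\[
M_C=\begin{pmatrix}A&C\\0&B\end{pmatrix},
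\qquad
M_0=\begin{pmatrix}A&0\\0&B\end{pmatrix}.
\]

\begin{theorem}\label{thm:Roth}{\rm \cite[Roth's similarity theorem]{Roth1952}}
If \(R\) is a field, then \eqref{eq:Sylvester} has a solution \(X\in R^{m\times n}\) exactly when \(PM_C=M_0P\) for some \(P\in\Gl(m+n,R)\).
\end{theorem}

Over any ring, a solution \(X\) gives the similarity \(P=\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)\).
We say that \(R\) has the \emph{similarity property} if the converse holds for all \(m,n,A,B,C\).
Likewise, \(R\) has the \emph{equivalence property} if \(AX-YB=C\) is solvable whenever \(PM_C=M_0Q\) with \(P,Q\in\Gl(m+n,R)\).

Which rings have these properties has been investigated since the 1970s.
Gustafson \cite{Gustafson1979} proved both for commutative rings, and Hartwig \cite{Hartwig1976} proved the equivalence property for unit-regular rings.
Further noncommutative rings, and the connection with the splitting of modules, were treated by Gustafson and Zelmanowitz \cite{GZ1979} and by Guralnick \cite{Guralnick1981}; see also \cite{DFKS2017} and the survey \cite{WangGao2025}.
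In particular, a theorem of Miyata \cite{Miyata1967} gives both properties for every finitely generated algebra that is a finite module over its center.
In the other direction, the similarity property fails for operators on an infinite-dimensional Hilbert space \cite{Rosenblum1969}.
That failure comes from one-sided inverses that are not two-sided, and these do not exist over a Noetherian ring.

Lin and Wimmer \cite{LinWimmer2011} conjectured that, over a field, the least rank of \(AX-XB-C\) equals the least rank of \(PM_C-M_0P\).
Shi, Zhang and Zhang \cite{SZZ2026} disproved this with a matrix \(P\) that mixes the two diagonal blocks and does better than every \(X\).
Over a field, Theorem~\ref{thm:Roth} prevents such a gain from reaching rank zero.
We show that over noncommutative rings it does reach rank zero, and that this happens for every finitely generated Noetherian complex algebra without a polynomial identity.

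\begin{theorem}\label{thm:main}
Let \(R\) be a finitely generated right Noetherian algebra over \(\CC\).
If \(R\) has the similarity property, then \(R\) satisfies a polynomial identity.
\end{theorem}

This decides the validity of Roth's similarity theorem in several standard classes of algebras.

\begin{corollary}\label{cor:classes}
Let \(R\) be a finitely generated right Noetherian algebra over \(\CC\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(R\) is a prime maximal order, then it has the similarity property if and only if it is a finite module over its center.
\item If \(R\) is primitive, for instance simple, then it has the similarity property if and only if it is a full matrix algebra over \(\CC\).
\item If \(R\) is the enveloping algebra of a finite-dimensional Lie algebra \(\mathfrak g\), then it has the similarity property if and only if \(\mathfrak g\) is abelian.
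\item If \(R\) is the group algebra of a polycyclic-by-finite group \(G\), then it has the similarity property if and only if \(G\) is virtually abelian.
\end{enumerate}
\end{corollary}

A polynomial identity is not sufficient in general (Remark~\ref{rem:PI-not-enough}).
However, the known sufficient condition is preserved under polynomial extension, and once such extensions are included it becomes necessary.

\begin{theorem}\label{thm:center}
Let \(R\) be a finitely generated right Noetherian algebra over \(\CC\), and let \(S=R[t_1,t_2,t_3]\), where the \(t_i\) are central indeterminates.
The following conditions are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(R\) is a finite module over its center.
\item \(R[t_1,\dots,t_k]\) has the similarity property for every \(k\geq0\).
\item \(S\) has the similarity property.
\item \(S\) has the equivalence property.
\item Every exact sequence \(0\to M\to M\oplus N\to N\to0\) of finitely generated right \(S\)-modules splits.
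\end{enumerate}
\end{theorem}

To our knowledge, no converse of this kind was previously available.
Our starting point is an identity between block matrices, given in Section~\ref{sec:examples}.
It already yields counterexamples to Roth's similarity theorem over a principal ideal domain and over a unit-regular ring.
For Theorem~\ref{thm:main}, we use it to show that the division algebra attached to each prime factor of \(R\) has countable dimension over a maximal subfield.
Passing from countable to finite dimension is a problem of Kurosh type, which we solve in Section~\ref{sec:division}.
The two theorems are proved in Sections~\ref{sec:PI} and~\ref{sec:center}.

\section{Background and quoted results}\label{sec:background}

We write \([a,b]=ab-ba\) and \((\ad a)(b)=[a,b]\).
For a subset \(I\) of a ring, \(C_I(b)\) is the set of elements of \(I\) that commute with \(b\).
Finite sets count as countable.
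A linear operator is \emph{locally finite} if every vector lies in a finite-dimensional invariant subspace.
An injective locally finite operator is bijective.

\begin{theorem}\label{thm:Miyata}{\rm \cite{Miyata1967}}
Let \(\Lambda\) be a ring that is a finite module over a Noetherian central subring.
Then every exact sequence \(0\to M\to M\oplus N\to N\to0\) of finitely generated \(\Lambda\)-modules splits.
\end{theorem}

We recall how this gives the known positive result; compare \cite{Guralnick1981,Gustafson1979}.

\begin{proposition}\label{prop:positive}
Let \(R\) be a finitely generated complex algebra that is a finite module over its center.
Then \(R\) is a finite module over a Noetherian central subring, and \(R\) has the similarity property.
\end{proposition}

\begin{proof}
Take module generators \(e_i\) over the center, one of them equal to \(1\).
Express the products \(e_ie_j\) and a finite set of algebra generators in terms of the \(e_i\).
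The coefficients generate a Noetherian central subalgebra \(Z_0\), and \(R=\sum_i Z_0e_i\).

Make the column spaces \(R^m\), \(R^{m+n}\) and \(R^n\) into right \(R[t]\)-modules by letting \(t\) act as \(A\), \(M_C\) and \(B\).
If \(M_C\) is similar to \(M_0\), then the natural exact sequence of these modules splits by Theorem~\ref{thm:Miyata}.
A section has the form \(\left(\begin{smallmatrix}-X\\ I\end{smallmatrix}\right)\), and its compatibility with \(t\) is \eqref{eq:Sylvester}.
\end{proof}

We next quote the ring theory that we need.
The first result combines Goldie's theorem with the theorem of Faith and Utumi.

\begin{theorem}\label{thm:Goldie}{\rm \cite{FaithUtumi1965}, \cite[Chapters~2 and~3]{MR2001}}
Let \(R\) be a prime right Noetherian ring.
Then \(R\) has a simple Artinian right quotient ring \(\mathcal Q\), obtained by inverting its regular elements.
There is an identification \(\mathcal Q=D^{n\times n}\), with \(D\) a division ring, under which \(R\) contains \(I_0^{n\times n}\) for a right order \(I_0\) of \(D\), possibly without identity.
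\end{theorem}

\begin{theorem}\label{thm:Bell}{\rm \cite{Bell2007}}
Let \(R\) be a countably generated right Noetherian complex algebra.
Then \(R\otimes_\CC L\) is right Noetherian for every field extension \(L\) of \(\CC\).
\end{theorem}

\begin{theorem}\label{thm:PI-facts}{\rm \cite[Section~4.2]{Rowen1980}, \cite[Section~13.9]{MR2001}}
Let \(R\) be a finitely generated complex algebra satisfying a polynomial identity.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Shirshov)} If every element of \(R\) is integral over the center, then \(R\) is a finite module over its center.
\item If \(R\) is prime, then its trace ring is a subring of \(\mathcal Q\) that contains \(R\), is a finite module over its own center, and shares a nonzero ideal with \(R\).
\end{enumerate}
\end{theorem}

A prime right Noetherian ring \(R\) is a \emph{maximal order} if no subring \(R'\supsetneq R\) of \(\mathcal Q\) satisfies \(aR'b\subseteq R\) for some units \(a,b\) of \(\mathcal Q\).

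For domains, the second assertion of the following lemma is in \cite{Bell2007}.

\begin{lemma}\label{lem:subfields}
Let \(R\) be a finitely generated prime right Noetherian complex algebra, with \(\mathcal Q=D^{n\times n}\).
Then \(D\) is finitely generated as a division algebra, and every subfield \(L\supseteq\CC\) of \(D\) is finitely generated over \(\CC\).
\end{lemma}

\begin{proof}
Let \(D_0\) be the division algebra generated by the entries of the generators of \(R\).
A regular element of \(R\) is regular, hence invertible, in \(D_0^{n\times n}\).
Thus \(D_0=D\).

By taking common denominators, we see that every right ideal of \(\mathcal Q\otimes_\CC L\) is generated by its intersection with \(R\otimes_\CC L\).
So \(\mathcal Q\otimes_\CC L\) is right Noetherian by Theorem~\ref{thm:Bell}.
It is a free left module over its subring \(L\otimes_\CC L\), which is therefore Noetherian.
A strictly increasing chain of intermediate fields \(L_i\) would give a strictly increasing chain of ideals \(\ker(L\otimes_\CC L\to L\otimes_{L_i}L)\).
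Hence no such infinite chain exists.
\end{proof}

\begin{remark}\label{rem:prime}
A right Noetherian ring has finitely many minimal prime ideals, and their intersection is nilpotent.
Consequently, if each prime factor ring embeds in a matrix ring over a field, then the ring satisfies a power of a standard identity.
\end{remark}

\section{The counterexamples}\label{sec:examples}

All our obstructions come from the following construction.

\begin{lemma}\label{lem:identity}
Let \(R\) be any ring, and let \(U\in\Gl(k,R)\), \(b\in R\) and \(c\in R^{k\times1}\).
Put
\begin{equation}\label{eq:triple}
A=\begin{pmatrix}U&cb\\0&b\end{pmatrix},
\qquad
B=(b),
\qquad
C=\begin{pmatrix}c\\0\end{pmatrix}.
\end{equation}
Then \(M_C\) is similar to \(M_0\).
Equation \eqref{eq:Sylvester} is solvable if and only if there are \(x\in R^{k\times1}\) and \(y\in R\) with
\begin{equation}\label{eq:obstruction}
by=yb,
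\qquad
c(1-by)=Ux-xb.
\end{equation}
\end{lemma}

\begin{proof}
The matrix
\[
P=\begin{pmatrix}U&cb&c\\0&b&1\\0&1&0\end{pmatrix}
\]
is block triangular with invertible diagonal blocks \(U\) and \(\left(\begin{smallmatrix}b&1\\1&0\end{smallmatrix}\right)\).
So \(P\) is invertible, and
\[
PM_C=\begin{pmatrix}U^2&Ucb+cb^2&Uc+cb\\0&b^2&b\\0&b&0\end{pmatrix}=M_0P.
\]
For \(X=\left(\begin{smallmatrix}x\\y\end{smallmatrix}\right)\), the two block rows of \eqref{eq:Sylvester} are the equations \eqref{eq:obstruction}.
\end{proof}

Over a commutative ring, the Cayley--Hamilton theorem solves \eqref{eq:obstruction} with \(1-by=\det(I-bU^{-1})\).
Thus the similarity property contains a weak form of the Cayley--Hamilton theorem.

Recall that a ring is \emph{unit-regular} if for each element \(a\) there is a unit \(w\) with \(awa=a\).

\begin{theorem}\label{thm:examples}
The similarity property fails, with \(m=2\) and \(n=1\), over each of the following rings:
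\begin{enumerate}[label=\textup{(\roman*)}]
\item the principal ideal domain \(\CC(u)[\partial]\) of linear differential operators with rational coefficients;
\item a unit-regular algebra over any prescribed field \(K\).
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we apply Lemma~\ref{lem:identity} with \(k=1\), \(c=1\) and \(U=(u)\).

(i) Take \(b=\partial\), and suppose that \eqref{eq:obstruction} holds.
Since \(y\) commutes with \(\partial\), we have \(y=p(\partial)\) for a complex polynomial \(p\).
The additive map \(\sum f_i\partial^i\mapsto\sum f_iu^i\) into \(\CC(u)\) kills \(ux-x\partial\).
It sends \(1-\partial y\) to \(1-up(u)\neq0\), a contradiction.

(ii) Regard \(V=K(t)\) as a vector space over \(K\), and let \(\mathcal F\) be the ideal of finite-rank operators in \(\End_K(V)\).
Put \(R=K(t)+\mathcal F\), where rational functions act by multiplication.
Each \(\varphi\in\mathcal F\) lies in \(e\mathcal Fe\) for some idempotent \(e\in\mathcal F\).
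So \(\varphi\) and \(1+\varphi\) lie in the subring \(e\mathcal Fe\oplus K(1-e)\), which is semisimple and hence unit-regular.
Every element of \(R\) has the form \(\varphi\) or \(f(1+\varphi)\) with \(0\neq f\in K(t)\).
Therefore \(R\) is unit-regular.

Write \(V=V_+\oplus V_-\), where \(V_+\) consists of the functions without a pole at \(0\) and \(V_-=t^{-1}K[t^{-1}]\).
Let \(u\) be multiplication by \(t\).
Let \(b\) agree with \(u\) on \(V_+\) and on \(t^{-2},t^{-3},\dots\), and let \(b(t^{-1})=0\).
Then \(u-b\in\mathcal F\), and \(b\) preserves both summands.

Suppose that \eqref{eq:obstruction} holds.
Since \(R/\mathcal F\) is commutative, \(1-by=ux-xb\) has finite rank.
Its image is \(b\)-invariant, and \(V_+\) has no nonzero finite-dimensional \(b\)-invariant subspace.
So the image lies in \(V_-\).
This gives \(V=bV+V_-=tV_+\oplus V_-\), which is false because the last space does not contain \(1\).
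\end{proof}

\begin{remark}
By \cite{Hartwig1976}, the ring in \textup{(ii)} has the equivalence property.
Hence the two Roth properties are different.
Unsolvable equations \(ux-xb=1\) related to the one in \textup{(i)} are studied, for another purpose, in \cite{Wehrung2026}.
\end{remark}

For the general theorem we need a version of \eqref{eq:obstruction} that does not mention invertibility.

\begin{lemma}\label{lem:star}
Let \(R\) be a factor ring of a ring with the similarity property.
Given \(b,a_1,\dots,a_k,c_1,\dots,c_k\in R\), there are \(y\in C_R(b)\) and \(z_1,\dots,z_k\in R\) such that
\begin{equation}\label{eq:star}
c_i(1-by)=z_i+a_iz_ib-z_ib^2
\qquad(1\leq i\leq k).
\end{equation}
\end{lemma}

\begin{proof}
The conclusion passes to factor rings, so assume that \(R\) has the similarity property.
Apply Lemma~\ref{lem:identity} to
\[
U=\bigoplus_{i=1}^k\begin{pmatrix}a_i&1\\1&0\end{pmatrix},
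\qquad
c=(c_1,0,\dots,c_k,0)^T.
\]
Write \(x=(x_1,z_1,\dots,x_k,z_k)^T\).
Then \eqref{eq:obstruction} gives \(x_i=z_ib\) and \(c_i(1-by)=a_ix_i+z_i-x_ib\).
\end{proof}

\section{Division algebras of countable dimension over a subfield}\label{sec:division}

The aim of this section is the following finiteness theorem.

\begin{theorem}\label{thm:division}
Let \(D\) be a division algebra over \(\CC\) that is finitely generated as a division algebra.
Let \(L\) be a maximal subfield of \(D\), and assume that \(L\) is finitely generated over \(\CC\).
If the dimension of \(D\) as a right \(L\)-space is countable, then it is finite.
\end{theorem}

Division algebras that are algebraic on one side over a subfield or a centralizer were studied by Bell and Rogalski \cite{BR2014}.
Bell, Drensky and Sharifi \cite{BDS2013} proved finiteness when the degrees over a subfield are bounded.
No such bound is available here.

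We begin with a form of Amitsur's resolvent argument \cite{Amitsur1956}.

\begin{lemma}\label{lem:resolvent}
Let \(V\) be a right vector space of countable dimension over a division ring \(\Delta\), let \(T\in\End_\Delta(V)\), and let \(v\in V\).
Suppose that for uncountably many central \(\zeta\in\Delta\) there is \(v_\zeta\in V\) with \(v=Tv_\zeta-v_\zeta\zeta\).
Then \(v,Tv,T^2v,\dots\) span a finite-dimensional subspace.
\end{lemma}

\begin{proof}
There is a relation \(\sum_i v_{\zeta_i}d_i=0\) with distinct \(\zeta_i\) and nonzero \(d_i\in\Delta\).
Applying \(\prod_j(T-\zeta_j)\) gives
\[
\sum_i\Bigl(\prod_{j\neq i}(T-\zeta_j)v\Bigr)d_i=0.
\]
The polynomial \(\sum_i d_i\prod_{j\neq i}(\theta-\zeta_j)\) does not vanish at \(\theta=\zeta_1\).
So this is a nontrivial relation among the vectors \(T^kv\), and the assertion follows.
\end{proof}

\begin{lemma}\label{lem:countable}
Let \(D\) be a complex division algebra of countable right dimension over a division subalgebra \(\Delta\).
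\begin{enumerate}[label=\textup{(\roman*)}]
\item Left multiplication by any \(a\in D\) is locally finite on the right \(\Delta\)-space \(D\).
\item If \(b\in D\) commutes with \(\Delta\) and \([b,[b,x]]=0\) for some \(x\in D\), then \([b,x]=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Since \(a-\zeta\) is invertible for all but at most one \(\zeta\in\CC\), part (i) follows from Lemma~\ref{lem:resolvent}.

For (ii), suppose that \(d=[b,x]\neq0\).
Then \(a=xd^{-1}\) satisfies \([b,a]=1\).
By (i), \(\sum_{i=0}^Na^id_i=0\) for some \(d_i\in\Delta\) with \(d_N\neq0\).
Applying \((\ad b)^N\) gives \(N!\,d_N=0\), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:division}]
Let \(F\) be an algebraic closure of \(L\), and put \(V=D\otimes_LF\).
This is an \(F\)-space of countable dimension on which \(D\) acts from the left.
We must show that \(\dim_FV\) is finite.

Under left and right multiplication, \(D\) is a simple \(D\otimes_\CC L\)-module.
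Its endomorphism ring is \(L\), because \(L\) is its own centralizer.
We apply the Jacobson density theorem and extend scalars to \(F\).
It follows that every \(F\)-linear map from a finite-dimensional subspace of \(V\) to \(V\) is induced by an element of \(D\otimes_\CC F\).
In particular, \(V\) is a simple \(D\otimes_\CC F\)-module.

\medskip
\noindent\emph{Step 1. Weights and symmetries.}
Write \(L=\CC(\ell_1,\dots,\ell_e)\).
By Lemma~\ref{lem:countable}(i), the \(\ell_i\) act on \(V\) as commuting locally finite operators.
So every vector lies in a finite-dimensional subspace invariant under all \(\ell_i\), and hence under \(L\).
We obtain a decomposition
\[
V=\bigoplus_{\sigma\in\Omega}V_\sigma
\]
into nonzero joint generalized eigenspaces, where \(\Omega\) is a countable set of \(\CC\)-embeddings \(L\to F\).

Let \(\iota:L\to F\) be the inclusion, and put \(v_\iota=1\otimes1\).
The operator \(\ell_i-\iota(\ell_i)\) on \(V\) is \((\ad\ell_i)\otimes1\).
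By Lemma~\ref{lem:countable}(ii), its generalized kernel equals its kernel.
The common kernel of the \(\ad\ell_i\) on \(D\) is \(L\).
Hence \(V_\iota=v_\iota F\).

For every other \(\sigma\in\Omega\), choose a joint eigenvector \(v_\sigma\in V_\sigma\).
Since \(F\) has finite transcendence degree over \(\CC\), each \(\sigma\in\Omega\) extends to an automorphism \(\tilde\sigma\) of \(F\).
The formula
\[
g_\sigma(d\otimes f)=d\,v_\sigma\,\tilde\sigma(f)
\]
defines a \(\tilde\sigma\)-semilinear map of \(V\) that commutes with \(D\) and sends \(v_\iota\) to \(v_\sigma\).
Its kernel and image are submodules, so it is bijective.
Moreover,
\begin{equation}\label{eq:symmetry}
g_\sigma V_\tau=V_{\tilde\sigma\tau}
\qquad(\tau\in\Omega).
\end{equation}
In particular, \(V_\sigma=v_\sigma F\) for every \(\sigma\).
For \(\Sigma\subseteq\Omega\), we write \(V_\Sigma=\bigoplus_{\sigma\in\Sigma}V_\sigma\).

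The space \(\CC^e\) is not a countable union of proper subspaces.
So we can choose \(b\in\sum_i\CC\ell_i\) such that the values \(\sigma(b)\), \(\sigma\in\Omega\), are pairwise distinct.
Thus \(b\) is diagonal in the basis \((v_\sigma)\), with simple eigenvalues.

\medskip
\noindent\emph{Step 2. A perturbation of \(b\).}
Let \(s_1,\dots,s_d\) generate \(D\) as a division algebra.
Choose a finite set \(\Pi\subseteq\Omega\) containing \(\iota\) such that
\begin{equation}\label{eq:Pi}
s_iv_\iota\in V_\Pi
\qquad(1\leq i\leq d).
\end{equation}
By density, some \(\rho=\sum_{j=1}^ka_j\otimes f_j\in D\otimes_\CC F\) permutes the vectors \(v_\sigma\), \(\sigma\in\Pi\), in a single cycle.
For an indeterminate \(\varepsilon\), the characteristic polynomial of \(b+\varepsilon\rho\) on \(V_\Pi\otimes_FF(\varepsilon)\) is
\[
\chi(\varepsilon,\theta)=\prod_{\sigma\in\Pi}\bigl(\theta-\sigma(b)\bigr)-\varepsilon^{|\Pi|}.
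\]
It is irreducible in \(F[\varepsilon,\theta]\), by Eisenstein's criterion at the prime \(\theta-\iota(b)\) of \(F[\theta]\).
Being monic in \(\theta\), it is also irreducible over \(F(\varepsilon)\).

Now take indeterminates \(\mu=(\mu_1,\dots,\mu_k)\), and consider the operator
\[
T=b+\mu_1a_1+\dots+\mu_ka_k
\]
on \(V\otimes_FF(\mu)\).
We extend each \(g_\sigma\) to this space by fixing the \(\mu_j\).
Then \(g_\sigma\) commutes with \(T\).

We claim that the vectors \(T^iv_\iota\) span a finite-dimensional space.
Otherwise, for each \(N\), some maximal minor of the coordinate matrix of \(v_\iota,\dots,T^Nv_\iota\) is a nonzero polynomial in \(F[\mu]\).
Since \(\CC\) is uncountable, there is a point of \(\CC^k\) at which none of these countably many polynomials vanishes.
At this point \(T\) becomes an element of \(D\) that is not locally finite.
This contradicts Lemma~\ref{lem:countable}(i).

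\medskip
\noindent\emph{Step 3. Specialization at \(\mu=0\).}
Let \(W\) be a finite-dimensional \(T\)-invariant subspace, and let \(p_W(\mu,\theta)\) be the characteristic polynomial of \(T\) on \(W\).
We show that \(p_W\in F[\mu,\theta]\) and that
\begin{equation}\label{eq:specialization}
p_W(0,\theta)=\prod_{\sigma\in\Omega_W}\bigl(\theta-\sigma(b)\bigr)
\end{equation}
for a finite subset \(\Omega_W\) of \(\Omega\).

There is a finite-dimensional \(V'\subseteq V\) with \(W\subseteq V'\otimes F(\mu)\).
So \(W\cap(V\otimes F[\mu])\) is a finitely generated \(F[\mu]\)-module.
It spans \(W\) and is \(T\)-invariant.
Hence the eigenvalues of \(T\) on \(W\) are integral over \(F[\mu]\), and the coefficients of \(p_W\) lie in \(F[\mu]\).

Let \(\mathcal O\subseteq F(\mu)\) be the discrete valuation ring defined by the order of vanishing at \(\mu=0\), and let \(F'\supseteq F\) be its residue field.
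The \(T\)-invariant module \(W\cap(V\otimes\mathcal O)\) is a direct summand of \(V'\otimes\mathcal O\), since the quotient is torsion-free.
Its rank is \(\dim W\).
Its reduction is therefore a \(b\)-invariant subspace of \(V\otimes F'\) on which \(b\) has characteristic polynomial \(p_W(0,\theta)\).
Since \(b\) is diagonal with simple eigenvalues, this subspace is spanned by some of the \(v_\sigma\).
This proves \eqref{eq:specialization}.

Call \(W\) \emph{minimal} if it is nonzero and has no proper nonzero invariant subspace.
If \(W\) and \(W'\) are distinct minimal subspaces, their sum is direct, and \(p_{W\oplus W'}=p_Wp_{W'}\).
The polynomial \eqref{eq:specialization} for \(W\oplus W'\) has no repeated root.
Hence
\begin{equation}\label{eq:disjoint}
\Omega_W\cap\Omega_{W'}=\emptyset.
\end{equation}

\medskip
\noindent\emph{Step 4. A finite-dimensional submodule.}
Let \(q\) be the characteristic polynomial of \(T\) on the span of the vectors \(T^iv_\iota\).
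Then \(q(\mu,T)v_\iota=0\) in \(V\otimes F[\mu]\).
Substitute \(\mu=\varepsilon f\), where \(f=(f_1,\dots,f_k)\).
This gives
\[
q(\varepsilon f,b+\varepsilon\rho)v_\iota=0.
\]
As \(0\neq v_\iota\in V_\Pi\) and \(\chi\) is irreducible, \(\chi\) divides \(q(\varepsilon f,\theta)\).
Each monic irreducible factor of \(q\) over \(F(\mu)\) is \(p_W\) for a minimal subspace \(W\).
Thus \(\chi\) divides \(p_W(\varepsilon f,\theta)\) for some minimal \(W\), and it does so in \(F[\varepsilon,\theta]\) because it is monic in \(\theta\).
Setting \(\varepsilon=0\), we obtain
\[
\Pi\subseteq\Omega_W.
\]

Let \(\sigma\in\Omega_W\).
The subspace \(W'=g_\sigma W\) is minimal, and \(p_{W'}\) is obtained by applying \(\tilde\sigma\) to the coefficients of \(p_W\).
So \(\Omega_{W'}=\tilde\sigma\Omega_W\), and this set contains \(\tilde\sigma\iota=\sigma\).
By \eqref{eq:disjoint}, \(W'=W\).
Hence \(\tilde\sigma\Pi\subseteq\Omega_W\).
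Now \eqref{eq:symmetry} and \eqref{eq:Pi} give
\[
s_iv_\sigma=g_\sigma(s_iv_\iota)\in V_{\tilde\sigma\Pi}\subseteq V_{\Omega_W}.
\]
Thus every \(s_i\) preserves the nonzero finite-dimensional space \(V_{\Omega_W}\).
The elements of \(D\) preserving this space form a division subalgebra, which must be \(D\).
Since \(V\) is simple, \(V=V_{\Omega_W}\).
\end{proof}

\section{Polynomial identities}\label{sec:PI}

Let \(R\) be a prime factor ring of an algebra satisfying the hypotheses of Theorem~\ref{thm:main}.
Then \(R\) has countable dimension over \(\CC\), and Lemma~\ref{lem:star} applies to it.
Write \(\mathcal Q=D^{n\times n}\) as in Theorem~\ref{thm:Goldie}, with matrix units \(E_{ij}\), and identify \(D\) with the scalar matrices.
Put
\[
I=\{d\in D: dE_{ij}\in R\text{ for all }i,j\}.
\]
This is a complex subspace of \(R\), and it contains the right order \(I_0\) of \(D\).
In the next two lemmas we assume that \(D\neq\CC\), so that \(I\not\subseteq\CC\).

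\begin{lemma}\label{lem:large}
Let \(b\in I\setminus\CC\), and let \(\Delta\) be a division subalgebra of \(D\) such that
\[
b\in\Delta\subseteq C_D(b),
\qquad
C_R(b)\subseteq\Delta^{n\times n}.
\]
Then \(D\) has countable dimension as a right \(\Delta\)-space.
\end{lemma}

\begin{proof}
The element \(b\) is transcendental over \(\CC\), so the elements \((b-\beta)^{-1}\), \(\beta\in\CC\), are linearly independent.
They cannot all lie in \(R\).
Choose \(\beta\) such that \(g=b-\beta\) is not a unit of \(R\), and put \(\zeta=g-g^{-1}\).
Both \(g\) and \(\zeta\) are central in \(\Delta\).

Let \(V\subseteq D^n\) be the right \(\Delta\)-span of all columns of elements of \(R\).
It has countable dimension and is a left \(R\)-module.
For \(a,c\in R\), consider the right \(\Delta\)-subspace
\[
H(a,c)=\{w\in\Delta^n: cw=av-v\zeta\text{ for some }v\in V\}.
\]
We claim that any finitely many of these subspaces have a nonzero intersection.
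Given pairs \((a_i,c_i)\), apply Lemma~\ref{lem:star} with \(g\) in place of \(b\).
The matrix \(1-gy\) lies in \(\Delta^{n\times n}\), and it is nonzero because \(g\) is not a unit of \(R\).
Let \(w=(1-gy)e_j\) be a nonzero column, and put \(v_i=z_ie_jg\in V\).
The \(j\)th column of \eqref{eq:star} reads
\[
c_iw=v_ig^{-1}+a_iv_i-v_ig=a_iv_i-v_i\zeta.
\]
This proves the claim.
Since \(\Delta^n\) is finite-dimensional, some \(w\neq0\) lies in every \(H(a,c)\).

In particular, \(w\in H(a-\kappa,c)\) for all \(\kappa\in\CC\).
Lemma~\ref{lem:resolvent}, applied to the vector \(cw\) and the central elements \(\zeta+\kappa\), shows that every \(a\in R\) is locally finite on the \(\Delta\)-span \(V_0\) of \(Rw\).
A regular element of \(R\) acts injectively on \(D^n\), and hence bijectively on \(V_0\).
So \(V_0\) is a nonzero \(\mathcal Q\)-submodule of \(D^n\).
Therefore \(D^n=V_0\subseteq V\).
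\end{proof}

\begin{lemma}\label{lem:commutative}
There is \(b\in I\setminus\CC\) such that the elements of \(C_I(b)\) commute with one another.
\end{lemma}

\begin{proof}
Suppose that \(C_I(b_0)\supsetneq C_I(b_1)\supsetneq\cdots\) is an infinite chain with \(b_j\in I\).
Since \(b_j\in C_I(b_j)\), the \(b_j\) commute with one another.
By Lemma~\ref{lem:subfields}, \(b_{k+1}\in\CC(b_0,\dots,b_k)\) for some \(k\).
Then \(C_I(b_k)\subseteq C_I(b_{k+1})\), a contradiction.
We may therefore choose \(b\in I\setminus\CC\) with \(C_I(b)\) minimal.
Lemma~\ref{lem:large} applies with \(\Delta=C_D(b)\), so Lemma~\ref{lem:countable}(ii) applies to \(b\).

Let \(a\in C_I(b)\), and let \(t\) be a central indeterminate.
Suppose that a polynomial \(\sum_i y_it^i\) with \(y_i\in I\) commutes with \(b+ta\).
Then
\[
[b,y_0]=0,
\qquad
[b,y_{i+1}]=-[a,y_i]\quad(i\geq0).
\]
If \([b,y_i]=0\), then \([a,y_i]\) commutes with \(b\), and Lemma~\ref{lem:countable}(ii) gives \([b,y_{i+1}]=[a,y_i]=0\).
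By induction, every \(y_i\) commutes with both \(a\) and \(b\).

Write \(I\) as a countable union of finite-dimensional subspaces \(I'\).
On each \(I'\), the map \(\ad b+\kappa\ad a\) is a pencil of finite complex matrices.
For all but finitely many \(\kappa\in\CC\), its kernel is spanned by the values at \(t=\kappa\) of polynomials of the kind just considered.
Hence we can choose \(\kappa\) such that \(b+\kappa a\notin\CC\) and
\[
C_I(b+\kappa a)\subseteq C_I(a)\cap C_I(b).
\]
Minimality gives \(C_I(b)\subseteq C_I(a)\).
Since \(a\in C_I(b)\) was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Remark~\ref{rem:prime}, it suffices to embed each prime factor ring in a matrix ring over a field.
We use the notation above, and we may assume that \(D\neq\CC\).
Take \(b\) from Lemma~\ref{lem:commutative}, and let \(L\) be a maximal subfield of \(D\) containing \(C_I(b)\).
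In particular, \(b\in L\).

Let \(y=(y_{ij})\in C_R(b)\).
Each \(y_{ij}\) commutes with \(b\), and
\[
by_{ij}b\,E_{kl}=(bE_{ki})\,y\,(bE_{jl})\in R
\]
for all \(k,l\).
Thus \(by_{ij}b\in C_I(b)\), and so \(y_{ij}\in L\).
Lemma~\ref{lem:large}, with \(\Delta=L\), shows that \(D\) has countable right dimension over \(L\).
By Lemma~\ref{lem:subfields} and Theorem~\ref{thm:division}, this dimension is a finite number \(N\).
Left multiplication embeds \(D\) in \(L^{N\times N}\), and hence \(R\) in \(L^{nN\times nN}\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
In each case the stated condition makes \(R\) finite over its center, so it is sufficient by Proposition~\ref{prop:positive}.
In (iv), this uses Noether's theorem on invariants for the action of \(G/G_0\) on \(\CC[G_0]\), where \(G_0\) is an abelian normal subgroup of finite index.

Conversely, suppose that \(R\) has the similarity property.
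By Theorem~\ref{thm:main}, it satisfies a polynomial identity.
In (i), the ideal in Theorem~\ref{thm:PI-facts}(ii) contains a regular element, so the maximal order \(R\) equals its trace ring.
In (ii), Kaplansky's theorem \cite[Section~13.3]{MR2001} shows that \(R\) is simple and finite-dimensional over its center.
This center is a field of countable dimension over \(\CC\), hence is \(\CC\).
Finally, a complex enveloping algebra satisfies a polynomial identity only if the Lie algebra is abelian \cite{Latyshev1963}, and a complex group algebra does so only if the group is virtually abelian \cite[Chapter~5]{Passman1977}.
\end{proof}

\section{Finiteness over the center}\label{sec:center}

With three central indeterminates available, the construction of Section~\ref{sec:examples} produces equations of integral dependence over the center.

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Condition (i) passes to polynomial rings.
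So it implies (ii) and (v), by Proposition~\ref{prop:positive} and Theorem~\ref{thm:Miyata}.
Clearly (ii) implies (iii).

Assume (iii), and let \(PM_C=M_0Q\) over \(S\), with \(P,Q\) invertible.
For a matrix \(H\), write \(\widehat H=\left(\begin{smallmatrix}0&H\\0&0\end{smallmatrix}\right)\).
Then \(P\oplus Q\) is a similarity between \(\widehat{M_C}\) and \(\widehat{M_0}\).
After a permutation of blocks, (iii) gives a solution \((X_{ij})\) of \(\widehat AX-X\widehat B=\widehat C\).
The upper right block of this equation is \(AX_{22}-X_{11}B=C\).
Thus (iv) holds.

It remains to deduce (i) from either (iv) or (v).
Let \(Z\) be the center of \(R\), let \(r_1,\dots,r_d\) generate \(R\), where \(d\geq1\), and put \(r_0=1\).
Fix \(a\in R\), write \(t=t_3\), and set
\[
h=\sum_{i=0}^dr_it_1^it_2^{d-i},
\qquad
U=\begin{pmatrix}a&1\\1&0\end{pmatrix},
\qquad
c=\begin{pmatrix}0\\1\end{pmatrix}.
\]
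Consider the matrices
\[
A=\begin{pmatrix}U-tI&ct\\0&h\end{pmatrix},
\qquad
B=(h),
\qquad
C=\begin{pmatrix}c\\0\end{pmatrix}.
\]
They satisfy \(PM_C=M_0Q\) with the invertible matrices
\[
P=\begin{pmatrix}U&0&0\\0&t&1\\0&1&0\end{pmatrix},
\qquad
Q=\begin{pmatrix}U&ct&c\\0&t&1\\0&1&0\end{pmatrix}.
\]
So (iv) gives a solution of \(AX-YB=C\).

Condition (v) gives one as well.
Indeed, \(h\) is monic in \(t_2\), hence regular, and therefore
\[
0\to S^3/AS^3\to S^4/M_CS^4\to S/hS\to0
\]
is exact.
Its middle term is isomorphic to the direct sum of the other two, so it splits.
A section sends \(1+hS\) to the class of a column \(\left(\begin{smallmatrix}-Y\\1\end{smallmatrix}\right)\), and then \(\left(\begin{smallmatrix}-Yh\\h\end{smallmatrix}\right)=M_C\left(\begin{smallmatrix}-X\\w\end{smallmatrix}\right)\) for some \(X\) and \(w\).
The last row gives \(w=1\), and the others give \(AX-YB=C\).

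In either case, write \(X=\left(\begin{smallmatrix}x\\y\end{smallmatrix}\right)\) and \(Y=\left(\begin{smallmatrix}x'\\y'\end{smallmatrix}\right)\) with \(y,y'\in S\).
Then
\[
hy=y'h,
\qquad
c(1-ty)=(U-tI)x-x'h.
\]
Let a bar denote the substitution \(t_1=t_2=0\).
The terms of degree \(d\) in \(t_1,t_2\) in the first equation give \(r_i\bar y=\bar y'r_i\) for \(0\leq i\leq d\).
Hence \(\bar y=\bar y'\in Z[t]\).
The second equation gives \(c(1-t\bar y)=(U-tI)\bar x\).
Apply the additive map \(\sum_j v_jt^j\mapsto\sum_j U^jv_j\), which kills the right-hand side.
We get
\[
\bigl(I-U\bar y(U)\bigr)c=0.
\]
This matrix commutes with \(U\), so it also kills \(Uc=(1,0)^T\) and is zero.
Thus \(U^{-1}=\bar y(U)\), which shows that \(U^{-1}\) is integral over \(Z\).
Conjugation by \(\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\) takes \(U\) to \(-U^{-1}\), so \(U\) is integral too.
Since \(aI=U-U^{-1}\), the element \(a\) is integral over \(Z\).

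Now let \(R'\) be a prime factor ring of \(R\), with quotient ring \(D^{n\times n}\), and let \(F\) be the center of \(D\).
Every element of \(R'\) is algebraic over \(F\).
Hence the algebra \(R'F\) contains the inverses of the regular elements of \(R'\), and so equals \(D^{n\times n}\).
It follows that \(D\) has countable dimension over \(F\), and therefore over any maximal subfield.
By Lemma~\ref{lem:subfields}, Theorem~\ref{thm:division} and Remark~\ref{rem:prime}, \(R\) satisfies a polynomial identity.
Theorem~\ref{thm:PI-facts}(i) now gives (i).
\end{proof}

\begin{remark}\label{rem:PI-not-enough}
The converse of Theorem~\ref{thm:main} is false.
Let \(R=\CC[x]\oplus\CC[x]y\), with \(y^2=0\) and \(yx=(x+1)y\).
This algebra is finitely generated and Noetherian, it is commutative modulo an ideal of square zero, and its center is \(\CC\).
So \(R[t_1,t_2,t_3]\) satisfies a polynomial identity, but by Theorem~\ref{thm:center} it has neither Roth property.
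\end{remark}

\section{Conclusion}

Among finitely generated right Noetherian complex algebras, Roth's similarity theorem can hold only in the presence of a polynomial identity.
The classical sufficient condition, finiteness over the center, is necessary for prime maximal orders.
It is necessary for all algebras in this class once three central indeterminates are adjoined, and the same is true for Roth's equivalence theorem and for Miyata's theorem.

Two questions are not settled here.
The first is to determine which algebras with a polynomial identity have the similarity property when they are not maximal orders and no indeterminates are adjoined.
The second is whether Theorem~\ref{thm:main} holds over every ground field.
Our proof uses that \(\CC\) is uncountable, algebraically closed and of characteristic zero.

\end{document}
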